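# How Many Gradients Does a Gaussian Update Cost? Negative Variances and Optimal Gaussianization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-preserving averaging moves a stochastic gradient toward the Gaussian with the same mean and covariance, at the speed of the central limit theorem. We determine how fast an arbitrary rule can do so. We construct one rule that knows nothing about the gradient law, preserves its mean and covariance exactly, and turns $b$ independent gradients into an update within total variation $(Cp)^{p/2}\beta_p/b^{p/2-1}$ of that Gaussian. Here $\beta_p$ is the standardized $p$th moment and $C$ is absolute. The bound holds for every $p>2$ and in every dimension, with no assumption of density, symmetry or concentration. The rate is minimax optimal for each $p$. When standardized gradients in $\mathbb R^d$ have squared norm at most $L$, the error is exponentially small: $\Theta(L\log(dH/\varepsilon))$ gradients per step are necessary and sufficient to reproduce the Gaussian learner's entire $H$-step trajectory to accuracy $\varepsilon$. On an example with $L=d$, every linear combination with data-independent coefficients needs $\Omega(d^{3/2}+d/\varepsilon)$ gradients for a single step. The construction gives each gradient difference a random weight and a random variance, and lets the variance be negative.

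## 1 Introduction

Can a learner actually run its own Gaussian approximation? Analyses of stochastic optimization often replace the gradient law by a Gaussian with the same mean and covariance. A learner that can only sample gradients knows neither parameter. It must build the Gaussian update from samples that may be discrete, skewed and heavy-tailed.

Anonymous (2026) shows that the replacement can change the outcome of learning, and that no fixed number of matched moments settles every question about a future trajectory. That paper moves between laws with equal mean and covariance in two ways. Variance-preserving Gaussianization, VP-$b$, applies $\mu+b^{-1/2}\sum_{i\le b}(G_i-\mu)$. Coefficient laws apply $\sum_i c_iG_i$, as in the Shape update $(G_1+G_2+G_3-G_4)/2$. In its neural experiments, VP-16 closes 59% to 75% of the gap to the Gaussian prediction. We ask what it costs to close the rest, for all future questions at once.

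The central limit theorem suggests a cost polynomial in the inverse accuracy. That cost turns out to come from linear averaging. The best rule is governed by the Lyapunov ratio $\beta_p/b^{p/2-1}$ at every order $p$, whereas the Berry–Esseen bound for averages stops improving at $p=3$. Our contributions are as follows.

1. **One rule attains the Lyapunov rate of every order.** It preserves mean and covariance exactly and has no tuning parameter beyond its budget. Its error in total variation has no dimension factor beyond $\beta_p$. For bounded gradients, it follows the Gaussian learner for exponentially many steps (Section 2).

2. **The rates are optimal, and coefficient laws miss them.** We prove matching lower bounds for all rules. VP-$b$, Shape and sampling from the fitted Gaussian are worse in both dimension and accuracy (Section 3).

3. **Negative variances remove all higher cumulants together.** Two explicit scalar multiplier laws do this for every gradient distribution and every dimension (Section 4).

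## 2 How close to Gaussian can $b$ gradients bring an update?

**What may a rule use?** Fix a learner state. Let $G\sim P$ be its stochastic gradient in $\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$, and write $\gamma_P=N(\mu,\Sigma)$. A *rule with budget $b$* is a Markov kernel $R$ from $(\mathbb R^d)^b$ to $\mathbb R^d$ that does not depend on $P$. Applied to $b$ independent gradients, it produces an update with law $RP$. It is *variance-preserving* if $RP$ has mean $\mu$ and covariance $\Sigma$ for every $P$ with finite second moment.

**Which error covers every future question?** We use
$$
\operatorname{err}(R,P)=d_{\rm TV}(RP,\gamma_P).
$$
In the terminology of Anonymous (2026), this is the largest disagreement on a backward observable with values in $[0,1]$. It covers discontinuous events such as boundary crossings.

**What makes a gradient law difficult?** Define the standardized moments and the *leverage* by
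$$
\beta_p(P)=\mathbb E\,|\Sigma^{-1/2}(G-\mu)|^p,
\qquad
L(P)=\operatorname{ess\,sup}|\Sigma^{-1/2}(G-\mu)|^2 .
$$
Inverses are taken on the range. For uniform sampling from $N$ records, $L(P)/N$ is the largest leverage score of the centered gradient matrix. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Theorem 1 (Gaussianization at every Lyapunov order).** *For all $d,b\ge1$ there is a variance-preserving rule $R_b$ with budget $b$ such that, for every $P$ with finite second moment and every real $p>2$,*
$$
\operatorname{err}(R_b,P)\le (Cp)^{p/2}\,\frac{\beta_p(P)}{b^{p/2-1}}. \tag{1}
$$
*In particular, if $L(P)\le L$, then*
$$
\operatorname{err}(R_b,P)\le C\,d\,e^{-cb/L}. \tag{2}
$$

The same rule serves every $p$ and is not told the mean. It converges exponentially on every finite dataset. Appendix C gives the proof.

### 2.1 Following the Gaussian learner for many steps

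Let $P_x$ be the gradient law at the complete learner state $x$. The next state may be any measurable function of $x$ and the update, which allows clipping, optimizer memory and on-policy sampling. The *Gaussian learner* draws its update from $\gamma_{P_x}$.

**Proposition 1 (Trajectory realization).** *Suppose $L(P_x)\le L$ at every state. From a common initial law, the $H$-step trajectories of the Gaussian learner and of the learner using $R_b$ are within total variation $CHd\,e^{-cb/L}$.*

To see this, couple the two updates maximally whenever the states agree. By (2), each step separates the learners with probability at most $Cde^{-cb/L}$. A union bound finishes the proof. No smoothness or stability of the learning dynamics is needed.

## 3 Sharp boundaries

Could another rule do better, or a simpler rule do as well? We consider arbitrary rules first, and then linear ones. Both results are proved in Appendix D.

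**When every rule is allowed.** The next bounds do not require the rule to preserve variance. They hold even if it is told that $\mu=0$.

**Theorem 2 (Minimax lower bounds).**

*(i) Let $p>2$ and $\beta\ge2(2d)^{p/2}$. Every rule $R$ with budget $b$ satisfies*
$$
\sup_{\beta_p(P)\le\beta}\operatorname{err}(R,P)\ \ge\ \frac1{120}\min\Big\{1,\frac{\beta}{(90b)^{p/2-1}}\Big\}.
$$

*(ii) Let $L\ge\max\{d,2\}$ and $H\ge1$. Consider any procedure that draws $b$ gradients at the current state in each step, and may remember all earlier gradients. Its worst-case trajectory error, over learners with $L(P_x)\le L$ at every state, is at least*
$$
\tfrac14\min\{1,\ Hd\,e^{-2b/L}\}.
$$

Every law with nonsingular covariance has $\beta_p\ge d^{p/2}$, so the condition on $\beta$ costs only a factor depending on $p$. Part (ii), with $H=d=1$, $L=2$ and $b=\lceil p\rceil$, also shows that the factor $p^{p/2}$ in (1) is needed.

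**For $\varepsilon\le1/8$, the optimal number of gradients per step is $\Theta(L\log(dH/\varepsilon))$.**

**When the coefficients ignore the gradients.** Consider $Y=\sum_{i\le b}c_iG_i$, where the coefficient vector is arbitrary and may be random, but is independent of the gradients. When $\mu=0$, this class contains VP-$b$, Shape, their iterates and multiplier bootstraps. It also contains sampling from the Gaussian fitted to the $b$ gradients.

**Theorem 3 (Limit of coefficient laws).** *Let $d\ge6$ and let $P$ be uniform on $\{\pm\sqrt d\,e_j:j\le d\}$, so that $L(P)=d$. Every such $Y$ satisfies*
$$
d_{\rm TV}(Y,\gamma_P)\ \ge\ \max\Big\{c\min\Big(1,\frac db\Big),\ \ 1-C\Big(\frac1d+\frac{b^2}{d^3}\Big)\Big\}.
$$

**On this law, coefficient laws need $\Omega(d^{3/2}+d/\varepsilon)$ gradients to reach a small error $\varepsilon$, while $R_b$ needs $O(d\log(d/\varepsilon))$.**

## 4 From negative variances to a Gaussian update

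**What would a perfect multiplier look like?** Take a Poisson$(n)$ number of independent copies $v_i$ of a random vector $v$. Multiply them by independent weights with moment generating function $m$. The sum has moment generating function
$$
\xi\mapsto\exp\big(n\,\mathbb E[m(\langle\xi,v\rangle)-1]\big).
$$
If $m(s)=1+s^2$, this is exactly Gaussian whatever the law of $v$. If $m(s)=1+s$, it is a point mass at $n\mathbb Ev$. No real weight has either transform, since its fourth moment would vanish.

Now give each vector a variance $A$ as well as a weight $W$, so that it contributes the formal Gaussian $N(Wv,Avv^\top)$. The transform becomes $\mathbb Ee^{sW+As^2/2}$. Individual variances may be negative, because only the sum of the covariance matrices has to be positive semidefinite. This is enough to produce both transforms near $s=0$.

**The two multipliers.** Let $T$ have the generalized inverse Gaussian density
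$$
\frac1{2\sqrt{2\pi}}\,t^{-5/2}e^{-(t-1)^2/(2t)},\qquad t>0 .
$$
Let $\pi_1$ be the law of $(W,A)=(2(1-T),-4T)$.

Next take independent variables as follows: two pairs $(W',A'),(W'',A'')\sim\pi_1$; a variable $V$ with density $w^2e^{-w^2/2}/\sqrt{2\pi}$ on $\mathbb R$; a standard exponential $X$; and $J\sim\text{Bernoulli}(1/16)$. Let $\pi_2$ be the law of
$$
W=2J(W'-W''+V),\qquad A=2X+4J(A'+A''-1).
$$

**Lemma 1 (Signed-variance multipliers).** *Under $\pi_\ell$, $\ell=1,2$, we have $\mathbb Ee^{c(|W|+|A|)}<\infty$ and*
$$
\mathbb E\,e^{sW+As^2/2}=1+s^\ell \tag{3}
$$
*for all complex $s$ near zero. Moreover, $\mathbb EA=-2$ under $\pi_1$ and $\mathbb EA=3/4$ under $\pi_2$.*

The positive mean $3/4$ is essential. It lets the sampled gradients supply the positive covariance that absorbs their own negative variances.

**The sampler.** Fix an integer $n\ge1$ and a known matrix $B\succeq0$. The main case is $B=0$. All gradients and multipliers below are independent.

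1. Draw independent $N_1,N_2\sim\text{Poisson}(n)$ and a gradient $G_0$.
2. Form $N_1$ vectors $v=(G-G_0)/n$, each from a fresh gradient $G$. Give each a pair $(W,A)\sim\pi_1$.
3. Form $N_2$ vectors $v=(G-G')/(2\sqrt n)$, each from two fresh gradients. Give each a pair $(W,A)\sim\pi_2$.
4. Summing over both groups, set
$$
M=G_0+\sum Wv,\qquad S=B+\sum Avv^\top .
$$
5. Output $Y\sim N(M,S)$ if $S\succeq0$. Otherwise output $Y=M$.

The sampler uses $3n+1$ gradients and $O(nd^2+d^3)$ arithmetic operations on average.

**Theorem 4 (Accuracy of the sampler).** *For every $P$ with finite second moment, every $B\succeq0$ and every $p>2$,*
$$
d_{\rm TV}\big(Y,N(\mu,\Sigma+B)\big)\le(Cp)^{p/2}\,\frac{\mathbb E|(\Sigma+B)^{-1/2}(G-\mu)|^p}{n^{p/2-1}} .
$$

A nonzero $B$ is useful when the dimension exceeds the budget. If $|G-\mu|\le r$ and $B=\lambda I$, optimizing $p$ gives the error $C(r^2/\lambda)e^{-cn\lambda/r^2}$ in every dimension.

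**Why it works.** For bounded gradients and small $\xi$, Lemma 1 gives the exact identity
$$
\mathbb E\,e^{\langle\xi,M\rangle+\xi^\top S\xi/2}=e^{\langle\xi,\mu\rangle+\xi^\top(\Sigma+B)\xi/2}.
$$
This does not yet bound total variation. It holds only at low frequencies, and it includes outcomes where $S$ is not a covariance matrix. Appendix B shows that $S$ rarely has a small eigenvalue. It then uses Stein's method to test one sampled direction at a time. In that direction, the Gaussian noise supplied by the other gradients suppresses the high frequencies.

To obtain Theorem 1, Appendix C caps the Poisson counts and adds a rare correction that restores the first two moments exactly.

## 5 Related work

Gradient noise has been reshaped by linear combinations and multiplicative weights (Wu et al., 2020; Li et al., 2021; Anonymous, 2026). Normal approximation for such sums has polynomial rates (Bentkus, 2003; Zhilova, 2026). Well-chosen coefficients improve $b^{-1/2}$ to $b^{-1}$ in one dimension (Klartag & Sodin, 2012). Higher-order bootstrap theory matches finitely many moments and exploits Gaussian components (Mammen, 1993; Zhilova, 2020). Theorem 3 gives a limit for all data-independent weights, and identity (3) matches every order at once.

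The closest Gaussianization result that we know is due to Dereziński (2023). In our notation, a randomly signed sum of order $L\log(L/\varepsilon)$ centered samples is $\varepsilon$-close in total variation to a vector satisfying the Hanson–Wright inequality, with approximately the right covariance. Theorem 1 reaches the Gaussian itself within that budget. That sampling can be cheaper than learning is also the theme of sample amplification (Axelrod et al., 2020).

Subtracting an estimated gradient covariance from injected Gaussian noise is known as covariance correction (Ma et al., 2015). Das et al. (2023) prove that it improves polynomial error rates. Our negative variances build on this idea, but require no external Gaussian noise to subtract from.

Using a Poisson product to exponentiate an unknown expectation is the Poisson estimator (Bhanot & Kennedy, 1985; Beskos et al., 2006), a relative of Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005). Chen et al. (2026) use it for high-accuracy log-concave sampling from stochastic gradients. They also prove that light tails are necessary there, in the spirit of Theorem 2(i). Their target depends only on the mean gradient, and their Gaussian proposal has known covariance. Here the unknown noise covariance is part of the target.

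## 6 Conclusion: the tails set the cost of a Gaussian update

The Gaussian learner can be run from gradient samples alone, at a worst-case cost set by the tails of the standardized gradient. A finite $p$th moment gives the Lyapunov rate of order $p$, and bounded gradients give exponential accuracy. Both rates are optimal.

The lower bounds concern worst-case laws, so structured laws may be cheaper. Constants have not been optimized. The sampler of Section 4 is efficient, but we make no efficiency claim for the correction that preserves moments exactly. We have not settled whether a random budget of comparable mean can achieve zero error.

## Reproducibility statement

The paper contains no experiments. Section 4 specifies the sampler, and Appendices A–D contain the remaining proofs.

## Appendix A: The multipliers

**Proof of Lemma 1.** The Laplace transform of a Brownian first-passage time gives, for $h,u>0$,
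$$
\int_0^\infty\frac{t^{-3/2}}{\sqrt{2\pi}}\,e^{-h^2/(2t)-u^2t/2}\,dt=\frac{e^{-hu}}h .
$$
Differentiating in $h$ at $h=1$ gives
$$
\int_0^\infty\frac{t^{-5/2}}{\sqrt{2\pi}}\,e^{-1/(2t)-u^2t/2}\,dt=(1+u)e^{-u}.
$$
At $h=u=1$, these identities show that the density of $T$ integrates to one and that $\mathbb ET=1/2$. Thus $\mathbb EA=-2$ under $\pi_1$. For $u=1+2s>0$,
$$
\mathbb E\,e^{2s(1-T)-2s^2T}=\tfrac12e^{1+2s}(1+u)e^{-u}=1+s .
$$

Also $\mathbb Ee^{sV-s^2/2}=1+s^2$. For small real $s$, the transform of $\pi_2$ is therefore
$$
\frac1{1-s^2}\Big[\frac{15}{16}+\frac1{16}(1+2s)(1-2s)(1+4s^2)\Big]=\frac{1-s^4}{1-s^2}=1+s^2 .
$$
Its mean variance is $2+\frac4{16}(-2-2-1)=3/4$. The variables $T,|V|,X$ have exponential moments. This gives the moment claim, and analyticity extends (3) to complex $s$ near zero. ∎

For bounded measurable $g:\mathbb R\to\mathbb R$, let $g_a$ be its convolution with $N(0,a)$.

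**Lemma 2 (Smoothed multiplier identity).** *Let $(W,A)\sim\pi_\ell$, $\sigma\ge1$ and $\mathcal E=\{|W|+|A|\le\sigma^2/2\}$. Then*
$$
\Big|\mathbb E\big[1_{\mathcal E}\big(Wg_{\sigma^2+A}(W)+Ag'_{\sigma^2+A}(W)\big)\big]-\ell\,g^{(\ell-1)}_{\sigma^2}(0)\Big|\le C\|g\|_\infty e^{-c\sigma^2}.
$$

*Proof.* The expression inside the absolute value equals $\int gk$ for an integrable function $k$ that does not depend on $g$. Substituting $g(y)=e^{i\xi y}$ gives its Fourier transform:
$$
\hat k(\xi)=e^{-\sigma^2\xi^2/2}\Big(\mathbb E\big[1_{\mathcal E}(W+iA\xi)e^{i\xi W-A\xi^2/2}\big]-\ell(i\xi)^{\ell-1}\Big).
$$

Fix a small absolute $\xi_0>0$. For $|\xi|\le\xi_0$, the derivative of (3) shows that the large bracket equals minus the same expectation over $\mathcal E^c$. The bracket and its derivative are therefore bounded by
$$
C\,\mathbb E\big[1_{\mathcal E^c}(1+|W|+|A|)^2e^{|A|\xi_0^2/2}\big]\le Ce^{-c\sigma^2}.
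$$
For $|\xi|>\xi_0$, the definition of $\mathcal E$ gives $|\hat k|+|\hat k'|\le C\sigma^4(1+\xi^2)e^{-\sigma^2\xi^2/4}$.

By Cauchy–Schwarz and Plancherel, $\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)\le Ce^{-c\sigma^2}$. ∎

## Appendix B: Poisson sums with signed variances

Write $q=p/2-1>0$. The symbol $\kappa_p$ denotes a factor $(Cp)^{p/2}$, and so absorbs factors $C^p$.

Let $\nu_1,\nu_2$ be finite measures on $\mathbb R^d$, let $m\in\mathbb R^d$ and let $B\succeq0$. Assume
$$
m+\int v\,d\nu_1=0,\qquad B+2\int vv^\top d\nu_2=I,\qquad\int vv^\top d\nu_1\preceq\frac I{48}. \tag{4}
$$
Put $\nu=\nu_1+\nu_2$ and assume $\Delta:=\int|v|^p\,d\nu<\infty$. Take a Poisson process of triples $(v,W,A)$ with intensity $\nu_1\otimes\pi_1+\nu_2\otimes\pi_2$. Set
$$
M=m+\sum Wv,\qquad S=B+\sum Avv^\top,
$$
and generate $Y$ as in step 5 of the sampler. Lemma 1 and (4) give
$$
\mathbb ES\succeq\Big(\frac38-\frac1{24}\Big)I=\frac I3,\qquad\int vv^\top d\nu\preceq I. \tag{5}
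$$

We use the Mecke formula (Last & Penrose, 2017, Theorem 4.1). For a Poisson process $\eta$ with intensity $\Lambda$, it states that
$$
\mathbb E\sum_{\omega\in\eta}\Psi(\omega,\eta)=\int\mathbb E\,\Psi(\omega,\eta+\delta_\omega)\,\Lambda(d\omega)
$$
whenever either side converges absolutely. Adding one triple changes $(M,S)$ to
$$
M'=M+Wv,\qquad S'=S+Avv^\top .
$$
Inside integrals against $\nu_\ell$ below, $(W,A)\sim\pi_\ell$ is independent of $(M,S)$.

### B.1 Small eigenvalues are rare

Let $\Pi_x(S)$ be the spectral projection of $S$ onto eigenvalues below $x$. The next lemma is a rank-one form of the argument of Davis & Kahan (1970).

**Lemma 3 (Rank-one comparison).** *Let $0<\theta<1$ and $z=|A||v|^2/\theta$. For all real $x$,*
$$
(1-\theta)^2\,v^\top\Pi_x(S')v\le v^\top\Pi_{x+z}(S)v .
$$
*The same holds with $S$ and $S'$ exchanged.*

*Proof.* Assume $z>0$, and write $\Pi'=\Pi_x(S')$ and $\Pi=\Pi_{x+z}(S)$. If $S'e'=\lambda'e'$ and $Se=\lambda e$, then
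$$
(\lambda'-\lambda)\langle e',e\rangle=A\langle e',v\rangle\langle v,e\rangle .
$$
Square and sum over orthonormal eigenvectors with $\lambda'<x$ and $\lambda\ge x+z$. This gives $\|\Pi'(I-\Pi)\|_{\rm HS}\le|A||\Pi'v||v|/z$. Hence $|\Pi'v|\le|\Pi v|+\theta|\Pi'v|$. The exchanged statement follows by replacing $A$ with $-A$. ∎

**Lemma 4 (Lower spectral tail).** $\ \mathbb E\operatorname{tr}(I/4-S)_+^{p/2}\le\kappa_p\Delta$.

*Proof.* Let $h(\lambda)=(1/4-\lambda)_+^q$. By dominated convergence, we can fix an absolute $\theta\in(0,1/2]$ such that $K=(1-\theta)^{-2}e^{\theta|A|}$ satisfies $\mathbb E[|A|(K-1)]\le1/12$ under both multiplier laws.

For real $y$ and $a,z>0$,
$$
(y+z)_+^q\le e^ay_+^q+(z+qz/a)^q, \tag{6}
$$
as one sees by separating the cases $y\ge qz/a$ and $y<qz/a$.

Put $g=v^\top h(S)v$ and $g'=v^\top h(S')v$. The function $h$ is a positive mixture of the indicators $1\{\lambda<x\}$. Integrating Lemma 3 gives $g'\le(1-\theta)^{-2}v^\top h(S-zI)v$. Now (6), with $a=\theta|A|$, gives
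$$
g'\le Kg+4r,\qquad r:=\theta^{-2q}(|A|+q)^q|v|^p .
$$
This is trivial if $z=0$. By symmetry $g\le Kg'+4r$, so
$$
|g'-g|\le(K-1)g+4r .
$$
The exponential moment of $A$ gives $\mathbb E(|A|+q)^{q+1}\le\kappa_p$, and hence $\mathbb E[|A|r]\le\kappa_p|v|^p$.

Since $\Delta<\infty$, the sum $\sum|A||v|^2$ has a finite moment of order $q+1$, so the Mecke formula applies. Together with (5), it yields
$$
\begin{aligned}
\mathbb E\operatorname{tr}[Sh(S)]
&=\mathbb E\operatorname{tr}[Bh(S)]+\sum_\ell\int\mathbb E[Ag']\,d\nu_\ell\\
&\ge\mathbb E\operatorname{tr}[(\mathbb ES)h(S)]-\sum_\ell\int\mathbb E\big[|A||g'-g|\big]\,d\nu_\ell\\
&\ge\Big(\frac13-\frac1{12}\Big)\mathbb E\operatorname{tr}h(S)-\kappa_p\Delta .
\end{aligned}
$$
Rearranging gives $\mathbb E\operatorname{tr}[(I/4-S)h(S)]\le\kappa_p\Delta$, which is the claim. ∎

Define $\tau(S)=\operatorname{tr}(I/8-S)_+$. Comparing eigenvalue by eigenvalue, Lemma 4 implies
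$$
\mathbb E\,\tau(S)+\mathbb E\operatorname{tr}\Pi_{3/16}(S)\le\kappa_p\Delta . \tag{7}
$$
We will also use the variational formula
$$
\tau(S)=\max_\Pi\operatorname{tr}[\Pi(I/8-S)], \tag{8}
$$
where the maximum is over orthogonal projections and is attained at $\Pi_{1/8}(S)$.

### B.2 Normal approximation

**Proposition 2 (Poisson normal approximation).** $\ d_{\rm TV}(Y,N(0,I))\le\kappa_p\Delta$.

*Proof.* Let $Z\sim N(0,I)$. It suffices to compare the expectations of $\phi\in C_c^\infty$ with $0\le\phi\le1$. We use the Ornstein–Uhlenbeck solution of Stein's equation (Barbour, 1990; Götze, 1991):
$$
f(y)=-\int_0^\infty\nabla_y\,\mathbb E\,\phi\big(e^{-t}y+\sqrt{1-e^{-2t}}\,Z\big)\,dt .
$$
It has bounded derivatives and satisfies $\langle y,f(y)\rangle-\operatorname{div}f(y)=\mathbb E\phi(Z)-\phi(y)$. Gaussian integration by parts bounds the norm of the integrand by $e^{-t}/\sqrt{1-e^{-2t}}$, so $|f|\le\pi/2$.

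For $S\succeq0$, put $F_S(x)=\mathbb E_Zf(x+S^{1/2}Z)$. If $S\succeq I/32$, another integration by parts gives
$$
|\langle v,F_S(x)\rangle|\le C|v|,\qquad|v^\top DF_S(x)v|\le C|v|^2. \tag{9}
$$

Use the cutoff $\chi=(1-16\tau(S))_+$, and let $\chi'$ be its value at $S'$. If $\chi>0$, then $S\succeq I/16$. By (7), $\mathbb E(1-\chi)\le\kappa_p\Delta$. It remains to bound
$$
\mathbb E\big[\chi\,(\mathbb E\phi(Z)-\phi(Y))\big]
=\mathbb E\Big[\chi\Big(\langle M,F_S(M)\rangle+\operatorname{tr}\big[(S-I)DF_S(M)\big]\Big)\Big].
$$
Expand the factors $M$ and $S-I$ as sums over the process. By the Mecke formula and the two equalities in (4), the right side equals
$$
\sum_{\ell=1}^2\int\mathbb E[\chi'U'-\chi U_\ell]\,\nu_\ell(dv), \tag{10}
$$
where
$$
U_1=\langle v,F_S(M)\rangle,\qquad U_2=2v^\top DF_S(M)v,
$$
$$
U'=W\langle v,F_{S'}(M')\rangle+A\,v^\top DF_{S'}(M')v .
$$
We set $U'=0$ unless $S'\succeq I/32$, and $U_\ell=0$ unless $S\succeq I/32$. This does not change (10). By (9), we then always have $|U'|\le C(|W||v|+|A||v|^2)$.

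If $|v|>1/4$, the integrand of (10) is at most $C|v|^2\le\kappa_p|v|^p$ in absolute value. If $0<|v|\le1/4$, put $\sigma^2=1/(16|v|^2)\ge1$ and take $\mathcal E$ as in Lemma 2. Split
$$
\chi'U'-\chi U_\ell=\chi'U'1_{\mathcal E^c}+\chi\,(U'1_{\mathcal E}-U_\ell)+(\chi'-\chi)U'1_{\mathcal E}.
$$

*First term.* Its absolute expectation is at most $C\,\mathbb E[(|W|+|A|)1_{\mathcal E^c}]\le Ce^{-c\sigma^2}$.

*Second term.* Condition on $(M,S)$ with $\chi>0$. Then $S\succeq I/16\succeq\sigma^2vv^\top$, so we may define
$$
g(t)=\mathbb E_Z\big\langle v,f\big(M+tv+(S-\sigma^2vv^\top)^{1/2}Z\big)\big\rangle,\qquad\|g\|_\infty\le1 .
$$
On $\mathcal E$ we have $|A||v|^2\le1/32$, and hence $S'\succeq I/32$. On this event,
$$
U'=Wg_{\sigma^2+A}(W)+Ag'_{\sigma^2+A}(W).
$$
Also $U_\ell=\ell g_{\sigma^2}^{(\ell-1)}(0)$. Lemma 2 bounds the conditional expectation of the second term by $Ce^{-c\sigma^2}$ in absolute value.

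*Third term.* On $\mathcal E$, use (8) and then Lemma 3 with $\theta=1/2$, for which $z\le1/16$. This gives
$$
|\chi'-\chi|\le16|A|\max\{v^\top\Pi_{1/8}(S)v,\ v^\top\Pi_{1/8}(S')v\}\le64|A|\,v^\top\Pi_{3/16}(S)v .
$$
The absolute expectation of the third term is thus at most $C\,\mathbb E[v^\top\Pi_{3/16}(S)v]$.

Finally, $e^{-c\sigma^2}\le\kappa_p|v|^p$. Integrating and using (5), we bound the absolute value of (10) by $\kappa_p\Delta+C\,\mathbb E\operatorname{tr}\Pi_{3/16}(S)$. Inequality (7) completes the proof. ∎

## Appendix C: Upper bounds

### C.1 Proof of Theorem 4

The sampler commutes with invertible affine changes of coordinates, with $B$ transformed as a covariance. After restricting to the range of $\Sigma+B$, we may assume $\mu=0$ and $\Sigma+B=I$. Write $\beta=\mathbb E|G|^p$. We may assume $\beta^{2/p}\le n/96$, since otherwise the claimed bound exceeds one. In particular, $\mathbb E|G|^2\le n/96$.

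Condition on $G_0=m$. The sampler is then the process of Appendix B with
$$
\nu_1=n\operatorname{Law}\Big(\frac{G-m}n\Big),\qquad\nu_2=n\operatorname{Law}\Big(\frac{G-G'}{2\sqrt n}\Big).
$$
The two equalities in (4) hold. Since $\int vv^\top d\nu_1=(\Sigma+mm^\top)/n$, the inequality in (4) holds whenever $|m|^2\le n/96$. Moreover,
$$
\mathbb E\Delta\le(2^pn^{1-p}+n^{-q})\beta,\qquad\mathbb P(|G_0|^2>n/96)\le(96/n)^{p/2}\beta .
$$
Averaging Proposition 2 over $G_0$ proves the theorem. ∎

Under the same assumptions, we also have
$$
\mathbb E\,\tau(S)\le\kappa_p\beta n^{-q}. \tag{11}
$$
On the event $|G_0|^2\le n/96$, this follows from (7). On its complement, let $S_2$ be $S$ with the first group of vectors removed. By (8),
$$
\tau(S)\le\tau(S_2)+\sum_{\text{first group}}|A||v|^2 .
$$
The term $\tau(S_2)$ is controlled by (7) with $\nu_1=0$. Given $G_0$ in this event, the sum has mean $2(\mathbb E|G|^2+|G_0|^2)/n\le4|G_0|^2/n$. It therefore contributes at most $4(96/n)^q\beta$. This proves (11).

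### C.2 Proof of Theorem 1

Take $B=0$ and $n=\lfloor(b-1)/6\rfloor$. Every variance-preserving rule is exact on point masses, and all other laws have $\beta_p\ge1$. If $n$ is below a large absolute constant, the rule that outputs its first gradient therefore satisfies (1). Assume from now on that $n$ is large.

**Capping the counts.** Let $w$ be the Poisson$(n)$ mass function. Let $l_{n-1},l_n,l_{n+1}$ be the quadratic Lagrange polynomials at the nodes $n-1,n,n+1$. Define $\tilde w$ by deleting the mass above $2n$ and adding $\sum_{k>2n}w_kl_j(k)$ at each node $j$. This preserves the moments of orders $0,1,2$.

The total change is at most $Ce^{-cn}$, and each node has $w_j\ge c/\sqrt n$. Hence $\tilde w$ is a probability law with $\tilde w\le2w$ and $d_{\rm TV}(w,\tilde w)\le Ce^{-cn}$.

Given data $x=(x_1,\dots,x_b)$, permute them uniformly and run the sampler on them with counts drawn from $\tilde w$. This uses at most $6n+1\le b$ gradients. Let $Q_x$ be the conditional law of the output.

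**The formal moments are exact.** By (3), the pair $(\mathbb EW,\mathbb E[W^2+A])$ equals $(1,0)$ under $\pi_1$ and $(0,2)$ under $\pi_2$. The capped counts satisfy $\mathbb EN=n$ and $\mathbb EN(N-1)=n^2$. Expanding the sums gives
$$
\mathbb EM=\mu,\qquad\mathbb E[MM^\top+S]=\mu\mu^\top+\Sigma .
$$
A symmetric function of $x$ with mean zero under every finitely supported $P^{\otimes b}$ vanishes (Halmos, 1946). To see this, take $P$ proportional to $\sum a_i\delta_{x_i}$ and extract the coefficient of $a_1\cdots a_b$. Consequently,
$$
\mathbb E[M\mid x]=\frac1b\sum_ix_i,\qquad\mathbb E[MM^\top+S\mid x]=\frac1b\sum_ix_ix_i^\top . \tag{12}
$$

**Restoring the actual moments.** For a law $Q$, let $\mathcal M(Q)=\int\binom1y\binom1y^{\!\top}Q(dy)$. Let $\hat{\mathcal M}$ be this matrix for the empirical law of $x$. By (12),
$$
\mathcal M(Q_x)=\hat{\mathcal M}+\operatorname{diag}(0,D),\qquad D=-\mathbb E\big[S\,1\{S\not\succeq0\}\mid x\big].
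$$
Let $\lambda(x)$ be the largest $\lambda\in[0,1-e^{-n}]$ with $\lambda\mathcal M(Q_x)\preceq\hat{\mathcal M}$. The matrix $(\hat{\mathcal M}-\lambda\mathcal M(Q_x))/(1-\lambda)$ is positive semidefinite and has top-left entry one. It is therefore the moment matrix of a possibly degenerate Gaussian $\Gamma_x$. Define
$$
R_b(x,\cdot)=\lambda Q_x+(1-\lambda)\Gamma_x .
$$
Its conditional moment matrix is $\hat{\mathcal M}$, so $R_b$ is variance-preserving.

**The correction is rare.** The number $\lambda$ is affine invariant, so we may work in the coordinates and under the assumptions of C.1. Put $t=\mathbb E[\tau(S)\mid x]$. Since $S\succeq(1/8-\tau(S))I$, we have $D\preceq tI$. By (12), the empirical covariance satisfies
$$
\hat\Sigma=\operatorname{Cov}(M\mid x)+\mathbb E[S\mid x]\succeq(1/8-t)I .
$$
Also $\hat{\mathcal M}\succeq\operatorname{diag}(0,\hat\Sigma)$. If $t\le1/16$, it follows that $\mathcal M(Q_x)\preceq(1+16t)\hat{\mathcal M}$, and so
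$$
1-\lambda\le e^{-n}+16t .
$$
This inequality is trivial when $t>1/16$.

Since $\tilde w\le2w$ for each of the two counts, (11) gives $\mathbb Et\le\kappa_p\beta_pn^{-q}$. Adding the errors from Theorem 4, the cap and the correction,
$$
\operatorname{err}(R_b,P)\le\kappa_p\beta_pn^{-q}+Ce^{-cn}.
$$
Now (1) follows from $e^{-cn}\le\kappa_pn^{-q}$, $\beta_p\ge1$ and $n\ge b/12$.

**Bounded leverage.** If $L(P)\le L$, then $\beta_p\le dL^q$, so (1) is at most $Cpd\,(CpL/b)^q$. Take $p=b/(eCL)$ if this exceeds $2$. The bound becomes $Cpd\,e^{1-p/2}$, which gives (2). Otherwise $b/L$ is bounded and (2) is trivial. ∎

## Appendix D: Lower bounds

### D.1 Proof of Theorem 2

**(i)** Put $\delta=\min\{1,\beta/(4(90b)^q)\}$ and $a=\delta/(45b)$. Let $P_0$ be uniform on $\{\pm1\}^d$, and let
$$
P_1=(1-a)P_0+a\operatorname{Unif}\{\pm\sqrt{45b}\,e_1\}.
$$
Both laws are centered and have covariance at least $I/2$. Their standardized $p$th moments are therefore at most $(2d)^{p/2}+a(90b)^{p/2}\le\beta$.

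The first-coordinate variances are $1$ and $1+t$, where $t=\delta-a\in[44\delta/45,1]$. Testing with $\cos y_1$ gives
$$
d_{\rm TV}(\gamma_{P_0},\gamma_{P_1})\ge\tfrac12\big(e^{-1/2}-e^{-(1+t)/2}\big)\ge\frac t{4e}\ge\frac{4\delta}{45}.
$$
On the other hand, $d_{\rm TV}(RP_0,RP_1)\le ba=\delta/45$. By the triangle inequality, one of the two errors is at least $\delta/30$.

**(ii)** Let $K>1$, and draw $\sigma$ uniformly from $\{1,K\}^{H\times d}$. The learner's state consists of the time and the running sum of its updates, so its trajectory determines the updates $Y_1,\dots,Y_H$. At time $t$, the gradient law puts mass $1/(2L)$ on each point $\pm\sqrt L\,\sigma_{tj}e_j$, and the remaining mass at zero. Its covariance is $\operatorname{diag}(\sigma_{t1}^2,\dots,\sigma_{td}^2)$ and its leverage is $L$.

Let $E_\sigma$ be the event that, for all $(t,j)$, we have $|Y_{tj}|>\sqrt K$ exactly when $\sigma_{tj}=K$. For the Gaussian learner, its probability tends to one as $K\to\infty$, uniformly in $\sigma$.

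Let $U$ count the pairs $(t,j)$ for which no gradient drawn at time $t$ has a nonzero $j$th coordinate. For such a pair, $\sigma_{tj}$ remains uniform given everything the procedure observes. The procedure therefore satisfies $E_\sigma$ with average probability at most $1-\frac12\mathbb P(U>0)$.

We have $u:=\mathbb EU=Hd(1-1/L)^b\ge Hde^{-2b/L}$. Different times are independent, and two axes at the same time are both missed with probability $(1-2/L)^b\le(1-1/L)^{2b}$. Hence $\mathbb EU^2\le u+u^2$, and
$$
\mathbb P(U>0)\ge\frac u{1+u}\ge\tfrac12\min\{1,u\}.
$$
Letting $K\to\infty$ proves the claim. ∎

### D.2 Proof of Theorem 3

Here $\gamma_P=N(0,I)$. Condition on the coefficients, and put $x_i=1-\cos(\sqrt d\,c_i)\in[0,2]$. For every coordinate $j$,
$$
u:=\mathbb E\cos Y_j=\prod_i\Big(1-\frac{x_i}d\Big),\qquad
\mathbb E\cos2Y_j=\prod_i\Big(1-\frac{4x_i-2x_i^2}d\Big).
$$
Since $d\ge6$ and $(1-s)^4\le1-4s+6s^2$ on $[0,1]$, the $i$th factor of the second product is at least $(1-x_i/d)^4(1+x_i^2/d)$. Also $\sum_ix_i/d\ge1-u$. Cauchy–Schwarz now gives
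$$
\mathbb E\cos2Y_j\ge u^4\Big(1+\frac db(1-u)^2\Big).
$$

Let $a=e^{-1/2}$ and $\psi(y)=\cos2y-4a^3\cos y+3a^4$. This bounded function has mean zero under $N(0,1)$, whereas
$$
\mathbb E\psi(Y_j)\ge(u-a)^2(u^2+2au+3a^2)+\frac db\,u^4(1-u)^2\ge\rho,
\qquad\rho:=c\min\{1,d/b\}.
$$
The last inequality holds because the two nonnegative polynomials in $u$ have no common zero on $[0,1]$. Averaging over the coefficients proves the first bound.

For $t\in\{1,2\}$, put $z_i=1-\cos(t\sqrt d\,c_i)$. For $j\ne k$, still conditionally on the coefficients,
$$
\mathbb E[\cos tY_j\cos tY_k]=\prod_i\Big(1-\frac{2z_i}d\Big)\le\prod_i\Big(1-\frac{z_i}d\Big)^2 .
$$
Thus the variables $\cos tY_j$ have nonpositive pairwise covariances. It follows that $\bar\psi=d^{-1}\sum_j\psi(Y_j)$ has conditional variance at most $C/d$ and conditional mean at least $\rho$. Under $N(0,I)$, the same statistic has mean zero and variance at most $C/d$. Chebyshev's inequality for the event $\{\bar\psi>\rho/2\}$ gives
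$$
d_{\rm TV}(Y,\gamma_P)\ge1-\frac C{d\rho^2},
$$
which is the second bound. ∎
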